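# Spanning Trees and the Division of Surplus in Trade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When risk-minimizing agents trade over a connected network, the total reduction in risk does not depend on the network, but its division among the agents does. We determine this division, answering a question of Frongillo and Reid. For agents with a common base risk measure and independent endowments, we give a formula for the expected gain on every link. Half of the surplus is paid out according to the edge probabilities of a random spanning tree, and the other half passes from link to link by a PageRank recursion. The formula is exact for mean–variance agents. For smooth risk measures such as entropic risk, it holds up to a constant independent of the network. We then show that the spanning tree lower bound persists for agents with unrelated risk measures, both near equilibrium and, under gradient trades, far from it. As applications, we find how equal a given network allows the division to be, and we show that gains are proportional to degree on trees and, up to constants, on preferential attachment networks.

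## 1 Introduction

In a decentralized market, an agent's earnings depend on whom it can trade with. Frongillo and Reid (2014) proposed a model in which this dependence can be isolated. Agents evaluate positions by convex risk measures, and groups of neighbors meet at random, trade to minimize their total risk, and split the savings. All connected networks have the same equilibrium up to cash transfers. The lasting effect of the network therefore lies entirely in those transfers, which accumulate along the whole random path to equilibrium.

How much does a given agent collect? Which notion of centrality predicts it? Can a designer who controls the meeting probabilities make the outcome equal? Frongillo and Reid observed in simulations that gains increase with degree, and they left the relationship between topology and individual outcomes open.

We show that the relevant notion is an agent's degree in a *random spanning tree*. For bilateral trade, let $\tau_e$ be the probability that link $e$ belongs to the tree. In suitable units, the expected gains $g_e$ on the links solve
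$$g=\tfrac12\,\tau+\tfrac12\,Kg,$$
where $K$ is an explicit stochastic matrix.

Later work on this model has concerned convergence and prices (Frongillo and Reid 2015; Dudík et al. 2017). The closest economic work is by Cassese and Pin (2025), who study a continuous fair trading process and give conditions under which networks correspond one-to-one with limit allocations. Kakade et al. (2004) relate network statistics to prices in a static equilibrium.

Mathematically, the closest results concern deterministic linear networks. Bamieh and Gayme (2012) show that the total transient loss in a power grid is independent of its topology, and Siami and Motee (2014) allow different weights on the lines. The limit of our formula for infinitesimal trades is essentially their Lyapunov calculation. With identical agents, positions follow the averaging process (Boyd et al. 2006; Aldous and Lanoue 2012), whose energy loss Sau (2023) compares with that of the heat equation on tori. We know of no earlier result that locates this loss on the individual edges of a general graph.

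We make three contributions. First, we derive the formula on every connected hypergraph, for all meeting probabilities, and show that it governs agents with a common base risk measure uniformly over networks (Theorem 2, the main result). Second, we prove the spanning tree lower bound for agents with unrelated risk measures, where the dynamics are nonlinear (Theorems 3 and 4). Third, we draw the consequences for individual agents, including bounds on the fluctuations of their gains (Theorems 5–7).

## 2 Setting

### 2.1 Agents and Trade Dynamics

There are $N\ge2$ agents and $d$ risky securities. By cash invariance, the risk of agent $i$ is $\rho_i(r_i)$ minus its cash, where $r_i\in\mathbb R^d$ is its position and $\rho_i$ is strictly convex. We never use monotonicity, so quadratic (mean–variance) risks are allowed. The *surplus* $\Phi(r)$ is the largest reduction in $\sum_i\rho_i(r_i)$ attainable with $\sum_i r_i$ fixed.

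A *trade dynamic* consists of groups $S\subseteq[N]$ of size at least two, forming a connected hypergraph, and probabilities $p_S>0$. A group may be listed more than once. At each time $t$ a group $S_t\sim p$ is drawn independently of the past and of the initial positions. Its members move a fraction $\theta\in(0,1]$ of the way to the reallocation that minimizes their total risk. The exact trades of Frongillo and Reid are the case $\theta=1$. On a graph, the *edge dynamic* uses the edges as groups and the *node dynamic* uses the closed neighborhoods.

**Definition 1.** The *gain* $Z_S$ of a group is the total decrease in $\sum_i\rho_i(r_i)$ over all of its meetings.

Under a *fair* dynamic, the members of a group split each decrease equally by cash transfers, so the risk of agent $i$ falls by $\sum_{S\ni i}Z_S/|S|$ in total. The $Z_S$ determine the outcome under any other fixed sharing rule in the same way.

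### 2.2 Random Endowments

To isolate the effect of position, we draw endowments without regard to the network.

**Definition 2.** In the *standard model*,
$$\rho_i(r)=b_i\,\rho(r/b_i),\qquad r_i^0=b_i\bar r+\sqrt{b_i}\,\xi_i .$$
Here $b_i\ge1$ is the risk affinity of agent $i$, and $\bar r\in\mathbb R^d$. The base risk $\rho$ is $C^2$, with bounded and everywhere positive definite Hessian. The shocks $\xi_i$ are i.i.d., with mean zero and $0<\mathbb E\|\xi_i\|^4<\infty$.

Entropic risk satisfies these conditions. The simulations of Frongillo and Reid use entropic risk with independent uniform positions.

### 2.3 Random Spanning Trees

Let $b_S=\sum_{i\in S}b_i$. Replace each group $S$ by a clique in which the pair $\{i,j\}$ has conductance $p_Sb_ib_j/b_S$. Let $T$ be a spanning tree of the resulting multigraph, drawn with probability proportional to the product of its conductances.

**Definition 3.** The *tree weight* $\tau_S$ is the expected number of edges of $T$ that come from the clique of $S$.

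For identical agents under the uniform edge dynamic, $T$ is a uniform spanning tree and $\tau_e=\Pr(e\in T)$.

We will need an algebraic form of $\tau_S$. Let $\beta=(\sqrt{b_i})_i$ and $V=\beta^\perp\subset\mathbb R^N$. Let $P_S$ be the orthogonal projection onto the vectors of $V$ supported on $S$. Comparing entries gives
$$P_S=\sum_{\{i,j\}\subseteq S}\frac{b_ib_j}{b_S}\,w_{ij}w_{ij}^\top,\qquad w_{ij}=\frac{\mathbf e_i}{\beta_i}-\frac{\mathbf e_j}{\beta_j}.$$
Hence $L=\sum_Sp_SP_S$ is the Laplacian of the multigraph, multiplied on both sides by $\operatorname{diag}(\beta)^{-1}$. It is positive definite on $V$, and $w_{ij}^\top L^{-1}w_{ij}$ is the effective resistance between $i$ and $j$. By Kirchhoff's theorem, the probability that an edge lies in $T$ is its conductance times the effective resistance between its ends (Lyons and Peres 2016, §4.2). Therefore
$$\tau_S=p_S\operatorname{tr}(P_SL^{-1}).\tag{1}$$

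## 3 Gains via Random Projections

Trade dynamics are a form of randomized subspace descent. The usual analysis of such methods measures total progress, whereas we must attribute the progress to individual subspaces. We first do this for a quadratic objective and then transfer the result to risk measures.

### 3.1 Randomized subspace descent

Let $P_S$ be any nonzero orthogonal projections on an $n$-dimensional Euclidean space $V$ such that $L=\sum_Sp_SP_S$ is positive definite. Consider
$$x^{t+1}=x^t-\theta P_{S_t}x^t,\qquad \mathbb E[x^0x^{0\top}]=C,$$
and define
$$g_S=\mathbb E\sum_{t\ge0}\mathbf 1\{S_t=S\}\big(\|x^t\|^2-\|x^{t+1}\|^2\big).$$

The second moments of this process obey a closed recursion, as in the exact error analysis of the Kaczmarz method by Agaskar, Wang, and Lu (2014). We sum that recursion over time and treat the jumps as a source term in a heat equation, in the spirit of Sau (2023). The result is expressed through the maps
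$$\mathcal K_S(C)=2p_S\int_0^\infty P_S\,e^{-sL}Ce^{-sL}P_S\,ds,\qquad \mathcal K=\sum_S\mathcal K_S .$$
Each $\mathcal K_S$ preserves positive semidefiniteness. Moreover $\mathcal K$ preserves trace, because $2\int_0^\infty Le^{-2sL}ds=I$.

**Theorem 1.** *Let $\delta=\theta/2$. Then $\sum_Sg_S=\operatorname{tr}C$ and*
$$g_S=(1-\delta)\sum_{j\ge0}\delta^j\operatorname{tr}\mathcal K_S(\mathcal K^jC).\tag{2}$$
*If $C=I$ and $\tau_S$ is given by (1), then*
$$(1-\delta)\,\tau_S\le g_S\le\frac{p_S}{p_{\min}}\operatorname{rank}P_S,\qquad \sum_S|g_S-\tau_S|\le\theta n.\tag{3}$$

*Proof.* Let $C_t=\mathbb E[x^tx^{t\top}]$ and $\gamma=\theta(2-\theta)$. Then
$$C_{t+1}=C_t-\theta(LC_t+C_tL)+\theta^2\sum_Sp_SP_SC_tP_S .$$
Taking traces gives $\operatorname{tr}C_{t+1}=\operatorname{tr}C_t-\gamma\operatorname{tr}(LC_t)$. So $C_t$ decays geometrically, $\sum_Sg_S=\operatorname{tr}C$, and $M=\gamma\sum_tC_t$ converges.

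Put $G_S=p_SP_SMP_S$ and $G=\sum_SG_S$. A meeting of $S$ lowers $\|x\|^2$ by $\gamma\|P_Sx\|^2$, so $g_S=\operatorname{tr}G_S$. Summing the recursion over $t$ and multiplying by $2-\theta$ gives
$$LM+ML=2\big[(1-\delta)C+\delta G\big].$$
Since $L$ is positive definite, it follows that
$$M=2\int_0^\infty e^{-sL}\big[(1-\delta)C+\delta G\big]e^{-sL}\,ds.\tag{4}$$
Thus $G_S=\mathcal K_S\big((1-\delta)C+\delta G\big)$. Sum over $S$ and iterate. The remainder after $j$ steps is positive semidefinite with trace $\delta^j\operatorname{tr}G\to0$, which proves (2).

Now let $C=I$. Then $\operatorname{tr}\mathcal K_S(I)=\tau_S$, so
$$g_S=(1-\delta)\tau_S+\delta\operatorname{tr}\mathcal K_S(G).$$
The numbers $\tau_S$ and the numbers $\operatorname{tr}\mathcal K_S(G)$ are nonnegative, and each family sums to $n$. This gives the first and last inequalities in (3).

For the upper bound, let $\nu=\max_S\|P_SMP_S\|$. Then $G\preceq\nu L$, so (4) gives $M\preceq(1-\delta)L^{-1}+\delta\nu I$. From $p_SP_S\preceq L$ we get $\|P_SL^{-1}P_S\|\le1/p_S$. Hence $\nu\le(1-\delta)/p_{\min}+\delta\nu$, that is, $\nu\le1/p_{\min}$. Finally, $g_S\le p_S\,\nu\operatorname{rank}P_S$. ∎

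For an edge dynamic, each projection is $P_e=u_eu_e^\top$ for a unit vector $u_e$, and $\mathcal K_e(P_f)=K_{ef}P_e$ with $K$ as below. For $C=I$ the formula becomes
$$g=(1-\delta)\,\tau+\delta Kg,\qquad K_{ef}=2p_e\int_0^\infty\big(u_e^\top e^{-sL}u_f\big)^2ds.\tag{5}$$
The columns of $K$ sum to one, and $K$ is symmetric when $p$ is uniform.

Equation (5) is a PageRank equation (Brin and Page 1998) on the links, with restart vector $\tau$ and damping factor $\theta/2$. The first term is the profit from spreading the original endowments. The second arises because trade is lumpy: each trade leaves its parties with imbalances that they pass on to their other neighbors. This resembles the "hot potato" trading of dealer markets (Lyons 1997).

### 3.2 Application to trade dynamics

In the standard model, $g_S$ will always denote the quantity (2) for the projections of Section 2.3, with $C=I$ and $n=N-1$. It does not depend on the base risk or on the shocks.

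**Theorem 2 (Division of surplus).** *In the standard model there are constants $0<c_-\le c_+<\infty$, depending only on $\rho$, $\bar r$ and the law of the shocks, such that for every $N$, all risk affinities, every trade dynamic and every group $S$,*
$$c_-\,g_S\le\mathbb E Z_S\le c_+\,g_S .$$
*In particular, $\mathbb EZ_S\ge c_-\tau_S/2$. If $\rho$ is quadratic, then $c_-=c_+$. If the shocks are multiplied by $\varepsilon$, then $c_+/c_-\to1$ as $\varepsilon\to0$.*

*Proof.* For $a\in\mathbb R^N$, write $a\cdot\xi=\sum_ka_k\xi_k$ and $\psi(a)=\mathbb E\,\rho(\bar r+a\cdot\xi)$. Let $2c_-$ and $2c_+$ be the infimum and supremum of
$$v^\top\nabla^2\psi(a)\,v=\mathbb E\big[(v\cdot\xi)^\top\nabla^2\rho(\bar r+a\cdot\xi)\,(v\cdot\xi)\big]\tag{6}$$
over all $N$, $\|a\|\le1$ and $\|v\|=1$.

We first check these constants. Let $\sigma^2=\mathbb E\|\xi_1\|^2$ and $m_4=3\,\mathbb E\|\xi_1\|^4$, and let $\nabla^2\rho\preceq\Lambda I$. By independence, $\mathbb E\|v\cdot\xi\|^2=\sigma^2$ and $\mathbb E\|v\cdot\xi\|^4\le m_4$. So $2c_+\le\Lambda\sigma^2$. The Cauchy–Schwarz and Chebyshev inequalities give
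$$\mathbb E\big[\|v\cdot\xi\|^2\,\mathbf 1\{\|a\cdot\xi\|>R\}\big]\le\sqrt{m_4}\,\sigma/R.\tag{7}$$
For $R=2\sqrt{m_4}/\sigma$, the right side is $\sigma^2/2$. Hence $2c_-$ is at least $\sigma^2/2$ times the least eigenvalue of $\nabla^2\rho$ on the closed ball of radius $R$ about $\bar r$, which is positive.

If $\rho$ is quadratic, (6) is constant. If the shocks are $\varepsilon\xi_i$, apply (7) with $R=\varepsilon^{-1/2}$. By continuity and boundedness of the Hessian, $\varepsilon^{-2}$ times (6) tends to $\mathbb E[\xi_1^\top\nabla^2\rho(\bar r)\xi_1]>0$, uniformly in $N$, $a$ and $v$.

We now turn to the dynamics. By Jensen's inequality, a group minimizes its risk by equalizing $r_i/b_i$ among its members. Therefore the variables $y_i=(r_i-b_i\bar r)/\beta_i$ evolve, in each of the $d$ coordinates, as
$$y^t=W_t\,\xi,\qquad W_t=(I-\theta P_{S_{t-1}})\cdots(I-\theta P_{S_0}).$$
Let $a_i^t$ be row $i$ of $W_t$ divided by $\beta_i$. Then $\|a_i^t\|\le1$ and $r_i^t/b_i=\bar r+a_i^t\cdot\xi$. Given the sequence of meetings, the expected decrease in risk at time $t$ is $\Delta_t(\psi)$, where
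$$\Delta_t(\varphi)=\sum_{i\in S_t}b_i\big[\varphi(a_i^t)-\varphi(a_i^{t+1})\big].$$

Each $a_i^t$ with $i\in S_t$ moves a fraction $\theta$ toward the $b$-weighted mean of the group. So $\Delta_t(\varphi)\ge0$ whenever $\varphi$ is convex on the unit ball. Applying this to $\psi-c_-\|\cdot\|^2$ and to $c_+\|\cdot\|^2-\psi$ shows that $\Delta_t(\psi)$ lies between $c_-$ and $c_+$ times
$$\Delta_t(\|\cdot\|^2)=\|W_t\|_F^2-\|W_{t+1}\|_F^2 .$$
Since $W_t$ fixes $\beta$ and preserves $V$, this is the conditional expectation of $\|x^t\|^2-\|x^{t+1}\|^2$ in Theorem 1 with $C=I$. Summing over the meetings of $S$ and taking expectations completes the proof. ∎

The ratio $c_+/c_-$ can be large when the shocks are large on the scale of $\rho$. It is, however, the same for all networks of all sizes. Up to this one constant, preferences affect the size of the surplus and the network determines its division.

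## 4 General Risk Measures

When the $\rho_i$ are unrelated, positions no longer evolve linearly. We treat this case in two ways. The first shows that formula (2) describes every smooth, nondegenerate economy near its equilibrium.

Let $r^*$ be an equilibrium, so that all the gradients $\nabla\rho_i(r_i^*)$ agree. Suppose that each $\rho_i$ is $C^2$ near $r_i^*$, with $H_i=\nabla^2\rho_i(r_i^*)$ positive definite. Let
$$V=\Big\{x\in(\mathbb R^d)^N:\sum_iH_i^{-1/2}x_i=0\Big\},$$
and let $P_S$ project onto the vectors of $V$ supported on $S$. In the variables $y_i=H_i^{1/2}x_i$,
$$\|P_Sx\|^2=\min_{q\in\mathbb R^d}\sum_{i\in S}(y_i-q)^\top H_i^{-1}(y_i-q).\tag{8}$$
By connectedness, these forms all vanish only if $y$ is constant, which means $x\perp V$. So Theorem 1 applies.

**Theorem 3.** *Fix a trade dynamic, and let $r^0=r^*+\varepsilon\zeta$ for a bounded random vector $\zeta$. Let $C$ be the second moment of the projection of $(H_i^{1/2}\zeta_i)_i$ onto $V$. Then $\varepsilon^{-2}\,\mathbb EZ_S\to g_S/2$ as $\varepsilon\to0$, with $g_S$ given by (2). If $\mu I\preceq H_i\preceq\Lambda I$ for all $i$ and $\mathbb E[\zeta\zeta^\top]\succeq\sigma^2I$, then the limit is at least*
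$$\frac{\mu^2\sigma^2d}{4\Lambda}\,\tau_S,$$
*where $\tau_S$ is the tree weight for $b\equiv1$.*

*Proof.* Write $r_i=r_i^*+\varepsilon H_i^{-1/2}x_i$ and
$$f_i^\varepsilon(x_i)=\varepsilon^{-2}\big[\rho_i(r_i)-\rho_i(r_i^*)-\langle\nabla\rho_i(r_i^*),r_i-r_i^*\rangle\big].$$
Trades do not change the sum of the linear terms. The functions $f_i^\varepsilon$ are convex and nonnegative, and they converge locally uniformly to $\|x_i\|^2/2$. Minimizers of convex functions converge under locally uniform convergence to a positive definite quadratic. By induction, for fixed $\zeta$ and a fixed sequence of meetings, each rescaled trade converges to $x\mapsto x-\theta P_Sx$, and its rescaled gain converges to half the decrease in $\|x\|^2$.

Fatou's lemma gives $\liminf\varepsilon^{-2}\mathbb EZ_S\ge g_S/2$ for every $S$. On the other hand, $\sum_SZ_S\le\Phi(r^0)$, and by bounded convergence
$$\varepsilon^{-2}\,\mathbb E\Phi(r^0)\to\tfrac12\operatorname{tr}C=\tfrac12\sum_Sg_S .$$
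So every term converges as claimed.

For the last statement, $C\succeq\mu\sigma^2I$, so the first term of (2) gives $g_S\ge\frac12\mu\sigma^2p_S\operatorname{tr}(P_SL^{-1})$. This trace is that of one quadratic form relative to another, on the space of $y$ modulo constants. It increases with the first form and decreases with the second. Each form (8) lies between $1/\Lambda$ and $1/\mu$ times its value for $H_i=I$. By (1), $p_S\operatorname{tr}(P_SL^{-1})\ge(\mu/\Lambda)\,d\,\tau_S$. ∎

For mean–variance agents with different covariance matrices, no limit is needed.

Our second result makes no assumption of closeness to equilibrium. It concerns *gradient trades* on a graph. When $e=\{i,j\}$ meets, agent $i$ hands agent $j$ the bundle
$$\eta_e\big(\nabla\rho_i(r_i)-\nabla\rho_j(r_j)\big).$$
This is Algorithm 1 of Frongillo and Reid, with smoothness parameter $1/(2\eta_e)$. We assume that $r^0$ has a density $f$ that is either Gaussian or $C^1$ with compact support, and that its Fisher information satisfies
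$$\mathbb E\big[\nabla\log f\,(\nabla\log f)^\top\big]\preceq\sigma^{-2}I.$$
The endowments may be dependent, and their means are arbitrary.

**Theorem 4.** *Let each $\rho_i$ be $C^2$, with $\nabla^2\rho_i\preceq\Lambda I$ everywhere and $\nabla^2\rho_i\succeq\mu I\succ0$ at every position that agent $i$ can reach. Let $0<\eta_e\le1/(2\Lambda)$, and let $\tau_e$ be the spanning tree probabilities for the conductances $p_e\eta_e$.*

*(a) If $\sum_{e\ni i}\eta_e\tau_e\le1/(2\Lambda)$ for all $i$, then $\displaystyle\mathbb EZ_e\ge\frac{\mu\sigma^2d}{16\pi}\,\tau_e$ for all $e$.*

*(b) If $d=1$, then with no further condition $\displaystyle\mathbb EZ_e\ge\Big(\frac\mu\Lambda\Big)^3\frac{\mu\sigma^2}{4\pi}\,\tau_e$ for all $e$.*

The proof is in Appendix A. The condition in (a) holds whenever $1/\eta_e\ge2\Lambda\max(\deg i,\deg j)$. In (b), a trade replaces two gradients by convex combinations of them, so $\mu$ need only bound the curvature over the initial range of gradients.

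If the endowments are centered at an equilibrium and their coordinates have variance $O(\sigma^2)$, the whole expected surplus is $O(\Lambda\sigma^2dN)$. The $\tau_e$ sum to $N-1$, so Theorem 4 then accounts for a fraction of the surplus that is bounded below in terms of $\mu/\Lambda$.

## 5 Application to Agents in a Network

We return to the standard model, with fair and exact trades. By Theorem 2, the expected gain of agent $i$ lies between $c_-h_i$ and $c_+h_i$, where
$$h_i=\sum_{S\ni i}\frac{g_S}{|S|},\qquad \sum_ih_i=N-1 .$$
An equal division would have $h_i\approx1$.

**Theorem 5.** *For the edge dynamic on a connected graph, with any risk affinities, the following hold.*

1. *For every $p$, we have $h_i\ge\frac14\,\mathbb E\deg_T(i)\ge\frac14$.*
2. *For uniform $p$, we have $h_i\le\frac12\deg(i)$. Equality holds for all $i$ if and only if the graph is a tree.*
3. *If deleting a set $U$ of agents leaves $c$ components, then $\sum_{i\in U}h_i\ge\frac14(c+|U|-1)$ for every $p$.*
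4. *Let $\Delta^*$ be the least maximum degree of a spanning tree, and let $p$ range over distributions whose support is connected and spanning. Then*
$$\frac{\Delta^*-2}{4}\le\inf_p\max_ih_i\le\frac{\Delta^*}{2}.$$

*Proof.* The inequalities in parts 1 and 2 follow from (3). Summing part 2 over $i$ shows that equality holds throughout exactly when there are $N-1$ edges.

For part 3, a spanning tree has at most $N-|U|-c$ edges that avoid $U$. So at least $c+|U|-1$ of its edges meet $U$, and part 1 applies.

For the upper bound in part 4, take $p$ uniform on an optimal tree. For the lower bound, we use a theorem of Singh and Lau (2015): if some distribution over spanning trees has all expected degrees at most an integer $k$, then some spanning tree has maximum degree at most $k+1$. It gives $\max_i\mathbb E\deg_T(i)\ge\Delta^*-2$, and part 1 applies again. ∎

Thus no choice of meeting probabilities removes the advantage of agents who hold the network together. The quantity $1-\frac12\mathbb E\deg_T(i)$ is the resistance curvature of Devriendt and Lambiotte (2022). By (3), it equals the limit of $1-h_i$ as $\theta\to0$.

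Next we consider scale-free networks, using preferential attachment (Barabási and Albert 1999). Start with two vertices joined by $2m$ parallel edges. Each new vertex sends $m$ edges independently to earlier vertices, chosen in proportion to their degrees. Let $D_i$ be the degree of vertex $i$, with multiplicity, once there are $N\ge3$ vertices. Trade takes place on the underlying simple undirected graph, with $b\equiv1$ and uniform $p$.

**Theorem 6.** *Under both the edge dynamic and the node dynamic,*
$$\mathbb Eh_i=\Theta(\mathbb ED_i)=\Theta\big(\sqrt{N/i}\,\big),$$
*with constants depending only on $m$.*

*Proof.* Agent $i$ belongs to at most $D_i+1$ groups, so (3) gives $h_i\le D_i+1$.

For the lower bound, (1) implies $p_SP_S\preceq\tau_SL$, because the trace of a positive semidefinite matrix bounds its norm. For $u\in S$ we have $(P_S)_{uu}\ge1/2$ and $L_{uu}\le p_S(D_u+1)$. Hence $\tau_S\ge1/(2D_u+2)$. To each neighbor $u$ of $i$ corresponds a different group that contains both and has size at most $D_u+1$. Agent $i$ also lies in a group of size at most $D_i+1$. By (3),
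$$4h_i\ge\max\Big\{\sum_{u\sim i}(D_u+1)^{-2},\ (D_i+1)^{-2}\Big\}.\tag{9}$$

Between times $n$ and $N$, the conditional expected degree of any vertex grows by the factor $\prod_{l=n}^{N-1}(1+\frac1{2l})$. This gives $\mathbb ED_i=\Theta(\sqrt{N/i})$. Let $n_0=\lceil N/2\rceil$. The factor is at most $2$ for $n\ge n_0$, and at least $5/4$ for $n=n_0$.

For $u>n_0$, condition on the graph just after $u$ arrives. Then $D_u$ has conditional mean at most $2m$, so by Jensen's inequality $(D_u+1)^{-2}$ has conditional mean at least $(2m+1)^{-2}$. The second term of (9) now settles the case $i>n_0$. If $i\le n_0$, the expected number of neighbors of $i$ arriving after time $n_0$ is at least $\mathbb ED_i/(5m)$, and the first term of (9) applies. ∎

Frongillo and Reid found a much weaker effect of degree under the node dynamic. In this model, the two dynamics differ only by a constant factor.

A single run of the market also stays close to the formula. For a nonempty set $F$ of edges, write $Z_F=\sum_{e\in F}Z_e$ and $g_F=\sum_{e\in F}g_e$.

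**Theorem 7.** *Consider an edge dynamic with $d=1$, $\rho(r)=r^2$ and $\mathbb E\xi_i^2=1$, so that $\mathbb EZ_F=g_F$. Let $k_4=\max(3,\mathbb E\xi_i^4)$. Then*
$$\operatorname{Var}Z_F\le k_4\,g_F\Big(34+15\log_2\frac{N-1}{g_F}\Big).$$
*If $p$ is uniform, then also $\operatorname{Var}Z_F\le19\,k_4|F|$.*

The proof is in Appendix B. On a tree with uniform $p$, agent $i$ therefore gains $\frac12\deg(i)$ with standard deviation $O(\sqrt{\deg(i)})$.

**Remarks.** The factor $1/2$ in the bound $g_S\ge\tau_S/2$ is optimal. Take two groups of $n$ identical agents, each meeting as a whole, and join them by one link $e$, so that $\tau_e=1$. As $p_e\to0$, both groups pool completely before each meeting of $e$. A gap $a$ between the groups then yields $a^2/2$ on $e$, followed by $(1-1/n)a^2/2$ inside the groups. The surplus between the groups has mean one. Hence $g_e\to n/(2n-1)$, which approaches $1/2$.

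There is no matching upper bound in terms of $\tau$, so the second term of (5) is necessary. Join two dealers by a link $e$ of weight $w$, and join each of $N-2$ clients to both dealers by links of weight one. Take $b\equiv1$ and $p$ proportional to the weights. Then $u_e$ is an eigenvector of $L$, and
$$K_{ee}=\tau_e=\frac{2w}{N-2+2w},\qquad \sum_{f\ne e}K_{ef}=w(1-\tau_e).$$
By symmetry, the other links share $N-1-g_e$ equally, and (5) gives
$$g_e=\frac{(N+3)\,\tau_e}{8-3\tau_e}.$$
For $w=1$ we have $\tau_e=2/N$, while $g_e>1/4$. As $w\to\infty$, the single interdealer link collects more than a fifth of the entire surplus.

## 6 Conclusions

We have determined how a trade network divides its surplus among agents with a common base risk measure. The answer is exact for mean–variance agents, and it holds up to a constant independent of the network for the other risk measures of the standard model. For unrelated risk measures, we obtained the formula near equilibrium and the spanning tree lower bound under gradient trades.

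Two cases remain open. We do not know whether the lower bound holds uniformly over networks when agents with unrelated risk measures make exact trades far from equilibrium, since the effective conductances then change along the trajectory. We have also not treated risk measures with kinks, such as conditional value at risk. Finally, the formula assigns a payoff to every agent in every network, so one can now ask which networks such agents would choose to form.

## References

Agaskar, A.; Wang, C.; and Lu, Y. M. 2014. Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities. In *IEEE GlobalSIP*.

Aldous, D., and Lanoue, D. 2012. A lecture on the averaging process. *Probability Surveys* 9:90–102.

Bamieh, B., and Gayme, D. F. 2012. The price of synchrony: Resistive losses due to phase synchronization in power networks. arXiv:1209.6579.

Barabási, A.-L., and Albert, R. 1999. Emergence of scaling in random networks. *Science* 286:509–512.

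Boyd, S.; Ghosh, A.; Prabhakar, B.; and Shah, D. 2006. Randomized gossip algorithms. *IEEE Transactions on Information Theory* 52(6):2508–2530.

Brézis, H. 1971. Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In *Contributions to Nonlinear Functional Analysis*. Academic Press.

Brin, S., and Page, L. 1998. The anatomy of a large-scale hypertextual web search engine. *Computer Networks and ISDN Systems* 30:107–117.

Cassese, D., and Pin, P. 2025. Decentralized pure exchange processes on networks. *Social Choice and Welfare* 64:427–463.

Devriendt, K., and Lambiotte, R. 2022. Discrete curvature on graphs from the effective resistance. arXiv:2201.06385.

Dudík, M.; Lahaie, S.; Rogers, R.; and Wortman Vaughan, J. 2017. A decomposition of forecast error in prediction markets. In *NIPS*.

Frongillo, R. M., and Reid, M. D. 2014. Risk dynamics in trade networks. arXiv:1410.0413.

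Frongillo, R. M., and Reid, M. D. 2015. Convergence analysis of prediction markets via randomized subspace descent. In *NIPS*.

Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*. Cambridge University Press.

Kakade, S. M.; Kearns, M.; Ortiz, L. E.; Pemantle, R.; and Suri, S. 2004. Economic properties of social networks. In *NIPS*.

Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.

Lyons, R. K. 1997. A simultaneous trade model of the foreign exchange hot potato. *Journal of International Economics* 42:275–298.

Sau, F. 2023. Concentration and local smoothness of the averaging process. arXiv:2311.14176.

Siami, M., and Motee, N. 2014. Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks. arXiv:1403.1494.

Singh, M., and Lau, L. C. 2015. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM* 62(1).

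## A Proof of Theorem 4

We bound the gain on a link by the sensitivity of its price gap to the endowments. The sensitivities obey no closed equation, but their generating function can still be compared with a resolvent of the Laplacian.

For $e=\{i,j\}$, let $B_e=(\mathbf e_i-\mathbf e_j)\otimes I_d$. In this appendix $L=\sum_ep_e\eta_eB_eB_e^\top$. Let $R_e$ be the effective resistance across $e$, so that $B_e^\top L^+B_e=R_eI_d$ and $\tau_e=p_e\eta_eR_e$. With $\Psi(r)=\sum_i\rho_i(r_i)$, a trade on $e$ is the map $r\mapsto r-\eta_eB_eB_e^\top\nabla\Psi(r)$.

Let $J_t=\partial r^t/\partial r^0$, with the meetings held fixed, and let $A_t=\nabla^2\Psi(r^t)$. If $e$ meets at time $t$, then
$$J_{t+1}=(I-\eta_eB_eB_e^\top A_t)\,J_t .$$
Put $X_t=\mathbb EJ_t$ and $Y_t=\mathbb E[A_tJ_t]$, so that $X_{t+1}=X_t-LY_t$. For $0<z<1$, let $\hat X=\sum_tz^tX_t$ and $\hat Y=\sum_tz^tY_t$. We check convergence in each case below. The recursion gives
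$$(1-z)\hat X+zL\hat Y=I.\tag{10}$$

Since $B_e^\top B_e=2I$ and $\Lambda\eta_e\le\frac12$, a trade on $e$ lowers $\Psi$ by at least $\frac12\eta_e\|B_e^\top\nabla\Psi\|^2$. For a $C^1$ function $\varphi$ with bounded gradient, integration by parts gives $\mathbb E\nabla\varphi(r^0)=-\mathbb E[\varphi\,\nabla\log f]$. Cauchy–Schwarz then yields the Cramér–Rao bound $\mathbb E\varphi^2\ge\sigma^2\|\mathbb E\nabla\varphi\|^2$. Apply this to each coordinate of $B_e^\top\nabla\Psi(r^t)$, and average over the meetings using Jensen's inequality. We obtain
$$\mathbb EZ_e\ge\frac{p_e\eta_e\sigma^2}{2}\sum_t\|B_e^\top Y_t\|_F^2\ge\frac{p_e\eta_e\sigma^2}{2\pi}\,\mathcal I,\qquad \mathcal I=\int_0^1\|B_e^\top\hat Y\|_F^2\,dz.\tag{11}$$
The second step is Hilbert's inequality, $\int_0^1(\sum_ta_tz^t)^2dz\le\pi\sum_ta_t^2$ (Hardy, Littlewood, and Pólya 1952, Ch. IX). It remains to bound $\mathcal I$ from below.

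**Part (a).** We use the norm defined by $L^+$, a discrete version of the $H^{-1}$ norm for nonlinear diffusions (Brézis 1971). Fix a unit vector $u$, and let $v_t=J_tu$ and $w_t=A_tv_t$. Then $v_t-u$ lies in the image of $L$. Define $E_t=\mathbb E[(v_t-u)^\top L^+(v_t-u)]$. Expanding one step gives
$$E_{t+1}-E_t=-2\,\mathbb E\langle v_t-u,w_t\rangle+\sum_{e'}\eta_{e'}\tau_{e'}\,\mathbb E\|B_{e'}^\top w_t\|^2 .$$
By the step condition and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, the last sum is at most $\mathbb E\|w_t\|^2/\Lambda\le\mathbb E\langle v_t,w_t\rangle$. Therefore
$$E_{t+1}-E_t\le2\,\mathbb E\langle u,A_tv_t\rangle-\mathbb E\langle v_t,A_tv_t\rangle.\tag{12}$$
The right side is at most $\mathbb E\langle u,A_tu\rangle\le\Lambda$. So $\mathbb E\|v_t\|^2=O(t+1)$, and the series $\hat X$ and $\hat Y$ converge.

Multiply (12) by $z^t$ and sum. Since $E_0=0$, the left side becomes $(1-z)\sum_tz^tE_{t+1}\ge0$. Using $A_t\succeq\mu I$ and Jensen's inequality twice,
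$$2\langle u,\hat Yu\rangle\ge\mu\sum_tz^t\|X_tu\|^2\ge\mu(1-z)\|\hat Xu\|^2 .$$
Set $\alpha=(1-z)/\mu$ and $s=(1-z)\|\hat Xu\|$. The last inequality gives $\alpha\|\hat Yu\|\ge s^2/2$, and (10) gives $z\|L\hat Yu\|\ge1-s$. As $L$ is positive semidefinite,
$$\|(\alpha I+zL)\hat Yu\|^2\ge\tfrac12\big(\alpha\|\hat Yu\|+z\|L\hat Yu\|\big)^2\ge\tfrac12\big(\tfrac{s^2}2+1-s\big)^2\ge\tfrac18 .$$

Thus every singular value of the square matrix $(\alpha I+zL)\hat Y$ is at least $8^{-1/2}$, and so
$$\|B_e^\top\hat Y\|_F^2\ge\tfrac18\operatorname{tr}\big(B_e^\top(\alpha I+zL)^{-2}B_e\big).$$
For $\lambda>0$ we have $\int_0^1\big((1-z)/\mu+z\lambda\big)^{-2}dz=\mu/\lambda$, and the columns of $B_e$ lie in the image of $L$. Hence $\mathcal I\ge\mu dR_e/8$. With (11), this proves (a).

**Part (b).** Now $A_t$ is diagonal, and each factor of $J_t$ is nonnegative with unit column sums. So the series converge, and $\mu\hat X\le\hat Y\le\Lambda\hat X$ entrywise. Put $U=z\hat Y$ and $s=(1-z)/z$. By (10), entrywise,
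$$\big(\tfrac s\Lambda I+L\big)U\le I\le\big(\tfrac s\mu I+L\big)U .$$
The resolvent $\Gamma_a=(aI+L)^{-1}$ has nonnegative entries, so $\Gamma_{s/\mu}\le U\le\Gamma_{s/\Lambda}$ entrywise. It follows that
$$\sum_k(U_{ik}-U_{jk})^2\ge(\Gamma_{s/\mu}^2)_{ii}+(\Gamma_{s/\mu}^2)_{jj}-2(\Gamma_{s/\Lambda}^2)_{ij}.$$
Since $|ds|=dz/z^2$, the integral of the left side over $s>0$ is $\mathcal I$.

Fix $a>0$, and put $\kappa=\Lambda/\mu$ and $\omega=(\Gamma_a)_{ii}+(\Gamma_a)_{jj}$. Integrate over $s\ge\Lambda a$ only. Using $\int_a^\infty\Gamma_s^2\,ds=\Gamma_a$ and $\Gamma_{\kappa a}\succeq\Gamma_a/\kappa$, we get
$$\mathcal I\ge\frac{\mu\omega}{\kappa}-2\Lambda(\Gamma_a)_{ij}.\tag{13}$$

The inverse of the $2\times2$ block of $\Gamma_a$ on $\{i,j\}$ is a Schur complement of $aI+L$. Let $O$ denote the remaining vertices. Comparing off-diagonal entries,
$$\frac{(\Gamma_a)_{ij}}{(\Gamma_a)_{ii}(\Gamma_a)_{jj}-(\Gamma_a)_{ij}^2}=-L_{ij}+L_{iO}(aI+L_{OO})^{-1}L_{Oj}.$$
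The vectors $L_{iO}$ and $L_{Oj}$ are nonpositive, and the inverse between them decreases entrywise in $a$. So the right side is at most its value at $a=0$, which is the effective conductance $1/R_e$. Hence $(\Gamma_a)_{ij}\le\omega^2/(4R_e)$.

As $a$ ranges over $(0,\infty)$, so does $\omega$. Choose $a$ with $\omega=R_e/\kappa^2$. Then (13) gives $\mathcal I\ge\mu R_e/(2\kappa^3)$. With (11), this proves (b). ∎

## B Proof of Theorem 7

As in Theorem 2, write $y^t=W_t\xi$. A meeting of $e$ gains $(u_e^\top y^t)^2$. The expected future gain on $F$ from state $y$ is a quadratic form $y^\top Qy$, where $0\preceq Q\preceq I$ and $\operatorname{tr}Q=g_F$. Let $q_e=u_e^\top Qu_e\in[0,1]$.

Consider the Doob martingale of $Z_F$ that reveals first $\xi$ and then the meetings in order. Its initial value $\xi^\top Q\xi$ has variance
$$(\mathbb E\xi_1^4-3)\sum_iQ_{ii}^2+2\operatorname{tr}Q^2\le k_4\,g_F .$$
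If $e$ meets at time $t$ and $a=u_e^\top y^t$, the martingale increment is
$$a^2\,\mathbf 1\{e\in F\}+a^2q_e-2a\,u_e^\top Qy^t .$$

Condition on the meetings, and let $v\le1$ be the conditional mean of $a^2$. Every linear form satisfies $\mathbb E(c^\top\xi)^4\le k_4\|c\|^4$, and $\|W_t^\top Qu_e\|^2\le q_e$. So, conditionally,
$$\mathbb Ea^4\le k_4v,\qquad \mathbb E\big[a^2(u_e^\top Qy^t)^2\big]\le k_4\,v\,q_e .$$
The mean square of the increment is therefore at most $3k_4v\,(\mathbf 1\{e\in F\}+5q_e)$. The expected sum of $v$ over the meetings of $e$ is $g_e$. By orthogonality of martingale increments,
$$\operatorname{Var}Z_F\le k_4\Big(4g_F+15\sum_eg_eq_e\Big).$$

Formula (2) with $C=P_e$ gives $q_e=\sum_{j\ge1}2^{-j}\sum_{f\in F}(K^j)_{fe}$. Hence
$$\sum_eg_eq_e=\sum_{j\ge1}2^{-j}\sum_{f\in F}(K^jg)_f .$$
If $p$ is uniform, then $K$ is doubly stochastic and $g\le1$ entrywise. Both this sum and $g_F$ are then at most $|F|$, which gives the second bound.

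In general, (5) gives $Kg/2\le g$ entrywise, and $K^jg$ has total mass $N-1$. The $j$th term is thus at most $\min\{g_F,\,2^{-j}(N-1)\}$. These terms sum to at most $g_F\big(2+\log_2((N-1)/g_F)\big)$, which gives the first bound. ∎
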